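\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\wb}{\bar{\mathbf w}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\gh}{\hat{\mathbf g}}
\newcommand{\bh}{\mathbf h}
\newcommand{\bv}{\mathbf v}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\Mh}{\widehat{\mathcal M}}
\newcommand{\lf}{\underline f}

\begin{document}

\title{The Minimax Signal Strength for False Discovery Rate Controlled Regional Quantile Regression}
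\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regional quantile regression asks which of $p$ covariates affect the conditional quantiles of a response over a fixed interval of levels. We determine how large a coefficient function must be for its variable to be found under false discovery rate (FDR) control. We assume a linear quantile model with at most $s$ active variables, $s\log^3(np)=o(n)$, a known, bounded, sub-Gaussian and non-degenerate design, and a conditional density that is bounded above and, near the region, below. For signals measured in $L_1$ or $L_2$, the answer is $\sqrt{\log p/n}+s/n$ up to logarithms, with no smoothness assumption. At a single quantile level, signals of order $\sqrt{s/n}$ can be undetectable when $p\gg s^2$. For a coefficient of H\"older smoothness $d\ge1$, the term $s/n$ becomes $(s/n)^{(d\vee2)/2}$, and in the supremum norm it becomes $(s/n)^{(d\vee 3/2)/2}$. One procedure attains all these rates. It maximizes winsorized rank scores over a multiscale confidence set of quantile curves and, given $s$, controls the FDR in finite samples without density bounds. It is not computationally efficient, but a quantile LASSO version attains the rate when $d\ge2$. The matching lower bounds hold for $p\gg s$ and all designs with independent, standardized and bounded coordinates, except that we use symmetric binary covariates when $d<2$ and the norm is stronger than $L_2$.
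\end{abstract}

\section{Introduction}

In cancer genomics, the relevant part of an outcome distribution is often a tail. For example, \citet{lee} search about 11,500 CpG sites in 474 tumors for those whose methylation is related to high LINE-1 activity. They use regional quantile regression (RQR), a linear model for the conditional quantiles at all levels in an interval $\Delta$, and they seek a list of variables with controlled false discovery rate (FDR). Such a study raises two basic questions. How weak an effect can be found? And does a region of levels reveal weaker effects than a single level?

There are two obstacles. First, a variable can be inactive on $\Delta$ and still affect the response elsewhere, so the null hypothesis is not conditional independence. \citet{lee} show that winsorizing the response at its true conditional quantiles restores conditional independence. These cut-offs are unknown, and their knockoff procedure with estimated cut-offs is assessed by simulation. Second, with $s$ active variables and $n$ observations, fitted quantiles err by about $\sqrt{s/n}$. The quantile level of an observation is then known only to this accuracy, which blurs the coefficient functions. \citet{mammen} studies a related effect on residuals in linear models.

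Existing selection guarantees over a set of levels require a signal above the estimation error of the whole coefficient vector, which is $\sqrt{s/n}$ up to logarithms \citep{bc,zheng,jacobson}. Debiased tests reach the scale $n^{-1/2}$, but they need a smooth conditional density and $s$ of smaller order than $\sqrt n$ \citep{bck,bradic}. These papers do not assume that the covariate law is known. We do, as in the model-X framework \citep{candes} adopted by \citet{lee}. In mean regression, inference on one coefficient incurs an extra term $s\log p/n$ when the design covariance is unknown, and this term disappears when it is known \citep{caiguo,jm,xie}. We are not aware of a corresponding minimax theory for RQR.

This paper develops that theory. The main result is that, for a regular known design and a conditional density bounded above and below, the minimax signal strength in $L_1(\Delta)$ or $L_2(\Delta)$ is
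\[
\sqrt{\frac{\log p}{n}}+\frac sn
\]
up to logarithms. The upper bound allows dependent covariates and uses no smoothness of the density. The lower bound holds for every independent, standardized and bounded design with $p\gg s$. Thus knowledge of the design does not remove the term $s/n$ in RQR. Three further results complete the picture. First, we obtain the rate for every H\"older smoothness $d\ge1$ and every $L_r$ norm, with a lower bound for binary covariates when $r>2$ and $d<2$. Second, one procedure attains all these rates and, given $s$, controls the FDR in finite samples. Third, at a single level and with $p\gg s^2$, the same density bounds do not permit uniform detection below the order $\sqrt{s/n}$. Modeling a region therefore squares the cost of the nuisance variables.

Our procedure builds on the winsorizing identity of \citet{lee}, regional rank scores \citep{park}, and conditional randomization with residual scores \citep{candes,liu}. It also uses pivotal sign-based confidence sets \citep{chj}, multiscale calibration \citep{ds}, and maximization of $p$-values over a confidence set \citep{bb}. The new step is to show that a multiscale sign-based set of quantile curves has so little entropy that a score can be maximized over all of it at a cost of about $s/n$. The lower bounds use the second moment method \citep{ingster}. Periodic patterns along an unknown direction are familiar from computational lower bounds \citep{bruna,dgklp}. Here we hide such a pattern from all procedures, inside the posterior uncertainty of the nuisance coefficients.

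Section \ref{sec:main} presents the procedure and the results. Section \ref{sec:end} discusses their limits, and Section \ref{sec:supp} contains the proofs.

We write $|\bv|_r$ for the $\ell_r$ norm of a vector and $\|h\|_r$ for the $L_r(\Delta)$ norm of a function. The vector $\bx_{-j}$ is $\bx$ without coordinate $j$. Maxima and minima are written $a\vee b$ and $a\wedge b$, and $a_+=a\vee0$.

\section{Signal Strength and FDR Control for Regional Quantile Regression}\label{sec:main}

We observe $n$ independent copies of $(\bx,y)\in\mathbb R^p\times\mathbb R$. The conditional distribution function $F(\cdot|\bx)$ is continuous, and for almost every $\bx$ the conditional quantiles satisfy
\begin{equation}\label{model}
Q_{y|\bx}(\tau)=\alpha^*(\tau)+\bx^T\bm\beta^*(\tau)=\bw^T\bb(\tau)\quad\text{for all }\tau\in\Delta .
\end{equation}
Here $\bw=(1,\bx^T)^T$ has coordinates $0,\dots,p$, and $\Delta=[\Delta_l,\Delta_u]\subset(0,1)$ is a fixed interval of positive length. No model is imposed on the other quantiles. The active set $\cM(\Delta)=\{j:\beta_j^*\not\equiv0\text{ on }\Delta\}$ has at most $s$ elements, where the bound $s\ge1$ is known. A selected set $\Mh$ has
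\[
{\rm FDR}_\Delta=\EE\bigg[\frac{|\Mh\setminus\cM(\Delta)|}{|\Mh|\vee1}\bigg].
\]
Fix a target level $q\in(0,1)$ and put
\[
\ell=\log(np/q),\qquad t=\sqrt{\ell/n},\qquad \epsilon=\sqrt{s\ell/n},\qquad \delta=\ell\epsilon .
\]
The constants in the following conditions do not depend on $n$.

\begin{condition}[\textbf{Known and bounded design}]\label{c1}
The law of $\bx$ is known. For some $K\ge1$, $\max_j|x_j|\le K$ and $\PP(|\bw^T\bv|>Ku|\bv|_2)\le2e^{-u^2/2}$ for all $\bv$ and $u>0$.
\end{condition}

\begin{condition}[\textbf{Non-degenerate design}]\label{c2}
For some $c_1>0$, $\EE(\bw^T\bv)^2\ge c_1|\bv|_2^2$ for all $\bv$. For each $\omega>0$ there is $c(\omega)>0$ such that $\EE[{\rm Var}(x_j|\bx_{-j})\ind_B]\ge c(\omega)$ for all $j$ and all events $B$ determined by $\bx_{-j}$ with $\PP(B)\ge\omega$.
\end{condition}

\begin{condition}[\textbf{Bounded density}]\label{c3}
The conditional density of $y$ given $\bx$ is at most $\bar f$. It is at least $\lf>0$ on $[Q_{y|\bx}(\Delta_l)-a_0,\,Q_{y|\bx}(\Delta_u)+a_0]$, for some $a_0>0$.
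\end{condition}

\begin{condition}[\textbf{Scaling}]\label{c4}
$s\ell^3=o(n)$, that is, $\delta\to0$.
\end{condition}

Independent, standardized and uniformly bounded covariates with a known law satisfy Conditions \ref{c1} and \ref{c2}. The second part of Condition \ref{c2} holds whenever the conditional variances are bounded below. Condition \ref{c3} allows a discontinuous density. Together with Condition \ref{c2}, it gives, for $\tau<\tau'$ in $\Delta$,
\begin{equation}\label{slope}
\frac{\tau'-\tau}{\bar f}\le\bw^T\{\bb(\tau')-\bb(\tau)\}\le\frac{\tau'-\tau}{\lf},\qquad
|\bb(\tau')-\bb(\tau)|_2\le\frac{\tau'-\tau}{\lf\sqrt{c_1}} .
\end{equation}
For $d\ge1$ and $k=\lceil d\rceil-1$, let $\mathcal H(d,c_0)$ be the class of functions on $\Delta$ with $|h^{(k)}(\tau)-h^{(k)}(\tau')|\le c_0|\tau-\tau'|^{d-k}$. By \eqref{slope}, every $\beta_j^*$ lies in such a class with $d=1$. The case $d=1$ is therefore the case of no smoothness assumption.

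\subsection{FDR Control via Maximized Regional Rank Scores}

Let $n$ be even. Split the sample into equal halves $\mathcal I_1$ and $\mathcal I_2$, with empirical averages $\PP_1$ and $\PP_2$. Let $\cT$ consist of $n$ equally spaced levels in $\Delta$, including the endpoints. Let $\cT^\circ$ be the levels of $\cT$ at distance at least $\delta$ from both endpoints.

\subsubsection{A Multiscale Confidence Set of Quantile Curves}

For a curve $\bg:\cT\to\mathbb R^{p+1}$, define
\[
R_{\bg}(\tau)=\PP_1\big[\bw\,(\ind\{y\le\bw^T\bg(\tau)\}-\tau)\big],\qquad R_{\bg}(0)=\mathbf 0 .
\]
Let $\cC$ be the set of curves for which at most $s$ of $g_1,\dots,g_p$ are not identically zero, and
\begin{equation}\label{conf}
|R_{\bg}(\tau)-R_{\bg}(\tau')|_\infty\le6K\big(t\sqrt{|\tau-\tau'|}+t^2\big)\quad\text{for all }\tau,\tau'\in\cT\cup\{0\}.
\end{equation}
This set is a finite union of polyhedra. Using $\mathcal I_1$ only, choose a pilot curve $\gh\in\cC$ measurably. We call $\bg\in\cC$ \emph{admissible} if
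\begin{equation}\label{adm}
\max_{i\in\mathcal I_2}|\bw_i^T(\bg-\gh)(\tau)|\le3K\sqrt\ell\,|(\bg-\gh)(\tau)|_2\quad\text{for }\tau\in\{\Delta_l,\Delta_u\}.
\end{equation}
The admissible curves supply the candidate winsorizing cut-offs.

\subsubsection{Three Winsorized Statistics}

Fix $j$ and a curve $\bg$ with $g_j\equiv0$. Suppressing both in the notation, set
\[
L=\bw^T\bg(\Delta_l),\quad U=\bw^T\bg(\Delta_u),\quad\tilde y=(y\vee L)\wedge U,\quad\wb=\EE(\bw|\bx_{-j}),\quad\xi=x_j-\EE(x_j|\bx_{-j}).
\]
The rank score at $\ba\in\mathbb R^{p+1}$ is $S(\ba)=\PP_2[\xi\,\ind\{\tilde y>\wb^T\ba\}]$. Let $\cC^+$ be the set of $\bh\in\cC$ that obey the non-crossing constraint
\begin{equation}\label{noncross}
\wb_i^T\{\bh(\tau')-\bh(\tau)\}\ge(\tau'-\tau)/\ell\quad\text{for all }i\in\mathcal I_2\text{ and }\tau<\tau'\text{ in }\cT .
\end{equation}
With maxima over empty sets equal to zero, define
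\begin{align*}
T_1&=\max_{\tau\in\cT^\circ}|S(\gh(\tau))|,\\
T_2&=\max_{\bh\in\cC}\ \max_{\tau',\tau\in\cT:\ 0\le\tau-\tau'\le4\delta}\Big|\PP_2\big[\xi\,\ind\{L<\wb^T\bh(\tau')<\tilde y\le\wb^T\bh(\tau)<U\}\big]\Big|,\\
T_3&=\max_{\bh\in\cC^+}\bigg[\frac1n\sum_{\tau\in\cT^\circ}\big(|S(\bh(\tau))|-5Kt\big)_+^2\bigg]^{1/2}.
\end{align*}
The statistic $T_1$ detects a coefficient that stays away from zero over a stretch of levels of length about $\delta$. The statistic $T_2$ detects narrower spikes, including those at the endpoints of $\Delta$. The statistic $T_3$ pools rapid variation over the region. The maximizations undo the blurring, because the true curve is among the candidates.

Let $T_k^*$ be $T_k$ recomputed after each $x_{ij}$, $i\in\mathcal I_2$, is redrawn independently from its law given $\bx_{i,-j}$. Only the $\xi_i$ change. With $\PP^*$ denoting this resampling, put $P_k(j,\bg)=\PP^*(T_k^*\ge T_k)$.

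\subsection{The Selection Algorithm}

\begin{algo}\label{alg}
The inputs are the data, $\Delta$, $s$, $q$ and the law of $\bx$.
\begin{enumerate}
\item Form $\cC$ from $\mathcal I_1$. If it is empty, return $\Mh=\emptyset$. Otherwise choose $\gh\in\cC$.
\item Discard variable $j$ if some admissible $\bg$ with $g_j\equiv0$ has $\min_{k\le3}P_k(j,\bg)>q/(6p)$.
\item Return the set $\Mh$ of variables that were not discarded.
\end{enumerate}
\end{algo}

The error guarantee needs neither density bounds nor a large sample.

\begin{theorem}\label{thm:fdr}
Assume model \eqref{model}, $|\cM(\Delta)|\le s$ and Condition \ref{c1}. For every even $n\ge4$, Algorithm \ref{alg} satisfies
\[
{\rm FDR}_\Delta\le\PP\big(\Mh\not\subseteq\cM(\Delta)\big)\le q .
\]
\end{theorem}

The next theorem constrains every coefficient function that the algorithm can miss. For $d\ge1$ and $1\le r\le\infty$, define
\[
\kappa(d,r)=\vartheta\,(d\vee2)+(1-\vartheta)\,(d\vee\tfrac32),\qquad\vartheta=1\wedge\frac2r .
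\]

\begin{theorem}\label{thm:upper}
Assume model \eqref{model}, $|\cM(\Delta)|\le s$ and Conditions \ref{c1}--\ref{c4}. There is a constant $C$ such that, for large $n$ and with probability at least $1-C/n$, every $j\notin\Mh$ has the following properties:
\begin{enumerate}
\item[(a)] each closed subinterval of $\Delta$ of length $3\delta$ contains a level with $|\beta_j^*(\tau)|\le Ct$;
\item[(b)] $\|\beta_j^*\|_\infty\le C(t+\delta^{3/2})$;
\item[(c)] $\|(|\beta_j^*|-Ct)_+\|_2\le C\delta^2$.
\end{enumerate}
On the same event, for any fixed $d\ge1$ and $c_0>0$, and for large $n$, the algorithm selects every $j$ such that $\beta_j^*\in\mathcal H(d,c_0)$ and, for some $r\in[1,\infty]$,
\begin{equation}\label{rate}
\|\beta_j^*\|_r\ge C_{d,c_0}\bigg\{\sqrt{\frac\ell n}+\Big(\frac{s\ell^3}{n}\Big)^{\kappa(d,r)/2}\bigg\}.
\end{equation}
\end{theorem}

The algorithm does not use $d$, $c_0$, $r$ or the density bounds. Only the coefficient in question has to be smooth. The search over $\cC$ is combinatorial, but it can be avoided when $d\ge2$, because then $\kappa(d,r)=d$ and property (a) suffices.

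\begin{proposition}\label{prop:fast}
For $\tau\in\cT$, let $\gh(\tau)$ minimize $\PP_1\rho_\tau(y-\bw^T\ba)+24Kt|\ba|_1$, where $\rho_\tau(u)=u(\tau-\ind\{u\le0\})$. Select $j$ if
\[
\max_{\tau\in\cT}|\hat g_j(\tau)|>\delta\qquad\text{or}\qquad\max_{\tau\in\cT^\circ}\big|\PP_2[\xi\,\ind\{y>\wb^T\gh(\tau)\}]\big|>9Kt .
\]
Under the assumptions of Theorem \ref{thm:upper}, for large $n$ and with probability at least $1-C/n$, this rule selects no inactive variable. On the same event it selects every $j$ with $\beta_j^*\in\mathcal H(d,c_0)$ and $\|\beta_j^*\|_\infty\ge C_{d,c_0}(t+\delta^d)$.
\end{proposition}

\subsection{Lower Bounds for Regions and for Single Levels}

In this subsection the covariates are independent, with mean zero, variance one and $|x_j|\le K$. The constants in Condition \ref{c3} are chosen to leave room for simple error laws: $\bar f\ge2$, $3a_0\le\Delta_l\wedge(1-\Delta_u)$, and $\lf\le1/2$ is small enough to admit standard normal errors. Let $\mathcal P$ be the class of laws with the given design that satisfy \eqref{model}, $|\cM(\Delta)|\le s$ and Condition \ref{c3}. Let $\mathcal P_d$ be the subclass in which every $\beta_j^*$ belongs to $\mathcal H(d,c_0)$.

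\begin{theorem}\label{thm:lower}
Fix $d\ge1$, $c_0>0$ and $r\in[1,\infty]$. Assume Condition \ref{c4} and $s=o(p)$. If $r>2$ and $d<2$, assume also that the covariates are uniform on $\{-1,1\}$. There is $c>0$ with the following property. For every procedure with ${\rm FDR}_\Delta\le q$ on $\mathcal P_d$, there are a law in $\mathcal P_d$ and an index $j$ such that
\[
\|\beta_j^*\|_r\ge c\bigg\{\sqrt{\frac{\log p}{n}}+\Big(\frac{s}{n\log^6n}\Big)^{\kappa(d,r)/2}\bigg\}\qquad\text{and}\qquad\PP(j\in\Mh)\le q+o(1).
\]
\end{theorem}

Power $q$ is trivial, since one may select all variables with probability $q$. In the null laws of the proof, the inactive variables are independent of everything else. The bound thus also applies to procedures that control the FDR only for conditional independence. In this sense, protecting against the larger regional null costs only logarithmic factors.

The gain over $\sqrt{s/n}$ in Theorem \ref{thm:upper} depends on having a region.

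\begin{proposition}\label{prop:single}
Let $\Delta=\{\tau\}$ be a single level, and let the covariates also be identically distributed. Assume Condition \ref{c4} and $s^2=o(p)$. There are $c>0$ and a law in $\mathcal P$ with $\beta_1^*(\tau)=c\sqrt{s/n}$ under which every procedure with ${\rm FDR}_\Delta\le q$ on $\mathcal P$ has $\PP(1\in\Mh)\le q+o(1)$.
\end{proposition}

Table \ref{tab} lists the main cases. Up to logarithms, the rate $\sqrt{\log p/n}$ is attainable exactly when $s\le n^{1-1/\kappa(d,r)}$.

\begin{table}[h]
\centering
\caption{The term added to $\sqrt{\log p/n}$ in the minimax signal strength over a region, up to logarithms, under the assumptions of Theorem \ref{thm:lower}.}\label{tab}
\begin{tabular}{llll}
\toprule
Norm & Smoothness & Additional term & Negligible up to\\
\midrule
$L_r$, $r\le2$ & $1\le d\le2$ & $s/n$ & $s=n^{1/2}$\\
$L_\infty$ & $1\le d\le3/2$ & $(s/n)^{3/4}$ & $s=n^{1/3}$\\
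$L_\infty$ & $3/2\le d\le2$ & $(s/n)^{d/2}$ & $s=n^{1-1/d}$\\
any $L_r$ & $d\ge2$ & $(s/n)^{d/2}$ & $s=n^{1-1/d}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:end}

Under our conditions and without smoothness, finding an effect of $L_2$ size $\theta$ over a region takes about $\theta^{-2}+s/\theta$ observations, up to logarithms. At a single level with $p\gg s^2$, it takes at least of order $s/\theta^2$. This gives a quantitative reason for regional modeling.

The results have limits. The procedures need the covariate law and a bound on the sparsity. For $d<2$, our optimal procedure is a benchmark rather than a practical algorithm. The powers of the logarithm in the second term do not match. Finally, when $r>2$ and $d<2$, we do not claim that \eqref{rate} is sharp for covariates other than symmetric binary ones.

\section{Supplementary Materials}\label{sec:supp}

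The positive constants $C$ and $c$ may change at each appearance. They depend only on $\Delta$, $q$, the constants in the conditions and, where relevant, $d$ and $c_0$. From Section \ref{sec:pfupper} on, $n$ is large.

\subsection{Proof of Theorem \ref{thm:fdr}}

\begin{proof}
The variable $V=F(y|\bx)$ is uniform and independent of $\bx$. Almost surely, $y=Q_{y|\bx}(V)$ and $\ind\{y\le\bw^T\bb(\tau)\}=\ind\{V\le\tau\}$ for $\tau\in\cT$. Each coordinate of $R_{\bb}(\tau)-R_{\bb}(\tau')$ is therefore a mean of $n/2$ independent centered terms, bounded by $K$ and with variance at most $K^2|\tau-\tau'|$. Bernstein's inequality and a union bound give $\PP(\bb\notin\cC)\le4pn^2e^{-4\ell}\le4q/n^2$. Given $\mathcal I_1$, Condition \ref{c1} shows that $\bb$ violates \eqref{adm} with probability at most $2ne^{-9\ell/2}\le4q/n^2$. Hence
\begin{equation}\label{cover}
\PP(\bb\text{ belongs to }\cC\text{ and is admissible})\ge1-8q/n^2\ge1-q/2 .
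\end{equation}

Let $j$ be inactive and take $\bg=\bb$. Then $\tilde y=\bw^T\bb((V\vee\Delta_l)\wedge\Delta_u)$ does not involve $x_j$. So $x_j$ and $\tilde y$ are independent given $\bx_{-j}$, as in Proposition 2 of \citet{lee}. Apart from the $\xi_i$, all ingredients of $T_1,T_2,T_3$ are functions of the first half and of $(\bx_{i,-j},\tilde y_i)_{i\in\mathcal I_2}$. Given these, $T_k$ and $T_k^*$ have the same law. Thus $\PP\{\cC\ne\emptyset,\ P_k(j,\bb)\le q/(6p)\}\le q/(6p)$. On the event in \eqref{cover}, a false selection requires one of at most $3p$ such events. The total probability is at most $q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}

When $\PP$ or $\EE$ is applied to a function of $(\bx,y)$, it refers to a fresh observation, with all data-dependent vectors held fixed. We call a vector \emph{sparse} if it has at most $2s$ nonzero entries besides the intercept. By conditional expectation, the first pair of inequalities in \eqref{slope} holds with $\wb$ in place of $\bw$. Since $|\xi|\le2K$, we also have
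\begin{equation}\label{tail}
\PP(|\wb^T\bv|>5K\sqrt\ell\,|\bv|_2)\le2e^{-9\ell/2}.
\end{equation}
Let $S_0(\ba)=\PP_2[\xi\ind\{y>\wb^T\ba\}]$ and $\mu(\ba)=\EE[\xi\ind\{y>\wb^T\ba\}]$. Let $\mathcal E$ be the event on which $\bb$ is an admissible element of $\cC$, the conclusion of Lemma \ref{lem:vc} holds, and, for all $j$ and $\tau\in\cT$,
\begin{equation}\label{E3}
\max_{i\in\mathcal I_2}|\wb_i^T(\gh-\bb)(\tau)|\le5K\sqrt\ell\,|(\gh-\bb)(\tau)|_2,\qquad
\max_{\ba\in\{\bb(\tau),\gh(\tau)\}}|S_0(\ba)-\mu(\ba)|\le8Kt .
\end{equation}
By \eqref{cover}, \eqref{tail}, Lemma \ref{lem:vc} and Hoeffding's inequality given $\mathcal I_1$, we have $\PP(\mathcal E)\ge1-C/n$. We work on $\mathcal E$.

Suppose that $\bg$ is admissible and $g_j\equiv0$. Lemma \ref{lem:geom}(i) and \eqref{slope} give $\|\beta_j^*\|_\infty\le C\epsilon$, so Lemma \ref{lem:signal} applies. Using \eqref{adm} for both $\bg$ and $\bb$, the cut-offs $L_i,U_i$ are within $C\sqrt\ell\,\epsilon=o(\delta)$ of the true ones. Also $|(\bw-\wb)^T\bb(\tau)|\le C\epsilon$. By \eqref{slope},
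\begin{equation}\label{margin}
L_i+c\delta\le\wb_i^T\bb(\tau)\le U_i-c\delta\qquad(i\in\mathcal I_2,\ \tau\in\cT^\circ).
\end{equation}
With \eqref{E3}, this shows that $S=S_0$ at $\bb(\tau)$ and at $\gh(\tau)$ for $\tau\in\cT^\circ$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $j\notin\Mh$, and let $\bg$ be a curve that discards $j$. Its three $p$-values exceed $q/(6p)$, so Lemma \ref{lem:null} yields
\begin{equation}\label{small}
T_1\le Ct,\qquad T_2\le C\delta^{3/2},\qquad T_3\le C\delta^2 .
\end{equation}

\emph{Property (a).} Let $I\subset\Delta$ have length $3\delta$, and choose $\tau\in\cT^\circ$ with $[\tau-\delta,\tau+\delta]\subset I$. We may assume that $\beta_j^*$ has constant sign on $I$. By \eqref{tail}, we have $|\wb^T(\gh-\bb)(\tau)|\le\delta/\bar f$ outside an event of probability $1/n$ determined by $\bx_{-j}$. In that case \eqref{slope} gives $\wb^T\gh(\tau)=\wb^T\bb(u)$ for some $u=u(\bx_{-j})\in I$. Lemma \ref{lem:signal} and Condition \ref{c2} imply
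\[
|\mu(\gh(\tau))|\ge c\min_I|\beta_j^*|-C/n .
\]
The left side is at most $T_1+8Kt\le Ct$, which proves (a).

\emph{Property (b).} Put $\eta=t+\delta^{3/2}$. We treat the upper half of $\Delta$; the lower half is symmetric. Define $\omega(\tau)=\PP(\wb^T\bb(\tau)<U)$, and let $\omega_0$ be a small constant chosen below. The function $\omega$ is nonincreasing, and it is $1-o(1)$ near the midpoint of $\Delta$.

Take $\tau\in\cT$ in the upper half with $\omega(\tau)\ge\omega_0$. By (a) and \eqref{slope}, some $\tau'\in\cT\cap[\tau-4\delta,\tau]$ has $|\beta_j^*(\tau')|\le Ct$. Set
\[
B=\{L<\wb^T\bb(\tau'),\ \wb^T\bb(\tau)<U\},\qquad A=B\cap\{\wb^T\bb(\tau')<y\le\wb^T\bb(\tau)\}.
\]
The event $B$ is determined by $\bx_{-j}$. Since $\tau'$ is bounded away from $\Delta_l$, we have $\PP(B)\ge\omega_0/2$. The event $A$ is unchanged when $y$ is replaced by $\tilde y$, so $|\PP_2[\xi\ind_A]|\le T_2$. As $\PP(A)\le C\delta$, Lemma \ref{lem:vc} gives $|\EE[\xi\ind_A]|\le C\delta^{3/2}$. In the notation of Lemma \ref{lem:signal}, $\EE[\xi\ind_A]=\EE[\{G(\tau')-G(\tau)\}\ind_B]$. That lemma and Condition \ref{c2} now give
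\begin{equation}\label{inside}
|\beta_j^*(\tau)|\le C\eta\quad\text{whenever }\omega(\tau)\ge\omega_0 .
\end{equation}

If $\omega(\Delta_u)\ge\omega_0$, we are done by \eqref{slope}. Otherwise, let $\tau^+$ be the first level of $\cT$ with $\omega(\tau^+)<\omega_0$. We show that $\tau^+$ is within $C\eta$ of $\Delta_u$. Applying \eqref{inside} at the preceding level gives $|\beta_j^*(\tau^+)|\le C\eta$. Let $\bv=\bg(\Delta_u)-\bb(\tau^+)$, so that
\[
\bw^T\bv=U-\wb^T\bb(\tau^+)-\xi\beta_j^*(\tau^+).
\]
Then $\PP(\bw^T\bv>C\eta)\le\omega_0$, and the Cauchy--Schwarz inequality gives $\EE(\bw^T\bv)_+\le C\eta+C'\sqrt{\omega_0}\,|\bv|_2$. The norm $|\bv|_2$ is bounded, so \eqref{pz} below gives $\EE(|\bw^T\bv|\wedge a_0)\ge c'|\bv|_2$. Neither $C'$ nor $c'$ depends on $\omega_0$. For small $\omega_0$, Condition \ref{c3} therefore yields
\[
\PP(y\le U)-\tau^+\le2\bar f\,\EE(\bw^T\bv)_+-\lf\,\EE(|\bw^T\bv|\wedge a_0)\le C\eta .
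\]
On the other hand, by the intercept coordinate of \eqref{conf}, the events $\{y\le U\}$ and $\{y\le\bw^T\bb(\Delta_u)\}$ have $\PP_1$-frequencies within $Ct$ of each other. Their two set differences have probability at most $C\epsilon$. Lemma \ref{lem:vc} thus gives $\PP(y\le U)\ge\Delta_u-C(t+\epsilon^{3/2})$. Hence $\Delta_u-\tau^+\le C\eta$, and \eqref{slope} extends \eqref{inside} up to $\Delta_u$.

\emph{Property (c).} By \eqref{slope}, $\bb\in\cC^+$. For $\tau\in\cT^\circ$, Lemma \ref{lem:signal} and \eqref{E3} give $|S(\bb(\tau))|\ge c|\beta_j^*(\tau)|-8Kt$. Therefore
\[
\frac1n\sum_{\tau\in\cT^\circ}(|\beta_j^*(\tau)|-Ct)_+^2\le CT_3^2\le C\delta^4 .
\]
Between adjacent levels $\beta_j^*$ changes by at most $C/n\le Ct$. After enlarging $C$, the same bound holds for the integral over the convex hull of $\cT^\circ$. The rest of $\Delta$ has length at most $4\delta$, so by (b) it contributes at most $C\delta\cdot\delta^3$.

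\emph{The rate \eqref{rate}.} Let $\beta_j^*\in\mathcal H(d,c_0)$, $k=\lceil d\rceil-1$, $N=12k^2+6$ and $M=\|\beta_j^*\|_\infty$. Take an interval $I\subset\Delta$ of length $N\delta$ that contains a maximizer of $|\beta_j^*|$. On $I$, the function is within $E=c_0(N\delta)^d$ of its Taylor polynomial of degree $k$. By Markov's inequality for polynomials, that polynomial has derivative at most $2k^2(M+E)/(N\delta)$ in absolute value. By (a), some point of $I$ within $3\delta$ of the maximizer has $|\beta_j^*|\le Ct$. Hence $M\le Ct+2E+(M+E)/2$, and
\begin{equation}\label{holder}
\|\beta_j^*\|_\infty\le C(t+\delta^d).
\end{equation}
For a large enough $C$, the function $h=(|\beta_j^*|-Ct)_+$ thus satisfies $\|h\|_\infty\le C\delta^{d\vee3/2}$ and $\|h\|_2\le C\delta^{d\vee2}$. H\"older's inequality gives $\|h\|_r\le\|h\|_2^\vartheta\|h\|_\infty^{1-\vartheta}\le C\delta^{\kappa(d,r)}$. So a discarded variable cannot satisfy \eqref{rate}.
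\end{proof}

\begin{lemma}\label{lem:vc}
Let $\mathcal A_m$ be the class of Boolean combinations of at most $m$ events of the form $\{ay+\bw^T\bv+a'\EE(x_j|\bx_{-j})>0\}$, where $a,a'\in\mathbb R$, $j\le p$ and $\bv$ is sparse. With probability at least $1-1/n$, for $k=1,2$, all $j$ and all $A\in\mathcal A_{10}$,
\[
|\PP_k(A)-\PP(A)|+|\PP_k[\xi\ind_A]-\EE[\xi\ind_A]|\le C\big\{\epsilon\sqrt{\PP(A)}+\epsilon^2\big\}.
\]
In particular $\PP(A)/2-C\epsilon^2\le\PP_k(A)\le2\PP(A)+C\epsilon^2$, and for every sparse $\bv$,
\begin{equation}\label{few}
\PP_2(|\wb^T\bv|>5K\sqrt\ell\,|\bv|_2)\le C\epsilon^2 .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $j$ and a fixed support, the basic events are half-spaces in dimension at most $2s+3$. By Sauer's lemma, $\mathcal A_{11}$ picks out at most $\Pi=e^{Cs\ell}$ subsets of any $n$ points. The relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{bbl} state that, with probability at least $1-2\alpha$ and uniformly over the class,
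\[
|\PP_k(A)-\PP(A)|\le2\sqrt{\{\PP_k(A)\vee\PP(A)\}\log(4\Pi/\alpha)/(n/2)} .
\]
Take $\alpha=1/(4n)$ and solve the inequality. For the weighted version, write $\xi=\int_0^{2K}(\ind\{\xi>u\}-\ind\{\xi<-u\})\,du$ and note that $A\cap\{\pm\xi>u\}\in\mathcal A_{11}$. Finally, \eqref{few} follows from \eqref{tail}.
\end{proof}

\begin{lemma}\label{lem:geom}
Give curves the distance $\max_{\tau\in\cT}|\bg(\tau)-\bh(\tau)|_2$. On $\mathcal E$:
\begin{enumerate}
\item[(i)] every curve in $\cC$ is within $C\epsilon$ of $\bb$;
\item[(ii)] for $\epsilon^2\le\nu\le\epsilon$, the set $\cC$ is a union of at most $\exp(Cn\epsilon^4/\nu^2)$ sets of diameter at most $C\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditions \ref{c1} and \ref{c2} and the Paley--Zygmund inequality give $c_2,c_3>0$ such that
\begin{equation}\label{pz}
\PP(|\bw^T\bv|\ge c_2|\bv|_2)\ge2c_3\quad\text{for all }\bv .
\end{equation}
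Let $\bg,\bh\in\cC$ and $\tau\in\cT$, and suppose that $\bv=\bg(\tau)-\bh(\tau)\ne\mathbf 0$. Assume that $|\bh(\tau)-\bb(\tau)|_2$ is below a small constant, so that $\PP(|\bw^T(\bh-\bb)(\tau)|>a_0/2)\le c_3$. Consider
\[
A=\big\{\ind\{y\le\bw^T\bg(\tau)\}\ne\ind\{y\le\bw^T\bh(\tau)\},\ |\bw^T\bv|\ge c_2|\bv|_2\big\}.
\]
Condition \ref{c3} gives $\PP(A)\ge c_3\lf\{(c_2|\bv|_2)\wedge(a_0/2)\}$. Every summand of $\bv^T\{R_{\bg}(\tau)-R_{\bh}(\tau)\}$ is nonnegative, so this quantity is at least $c_2|\bv|_2\PP_1(A)$. Lemma \ref{lem:vc} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{inverse}
|\bv|_2\wedge1\le C\sqrt s\max_{k:\,v_k\ne0}\big|\{R_{\bg}(\tau)-R_{\bh}(\tau)\}_k\big|+C\epsilon^2 .
\end{equation}
For $\bh=\bb$, the right side is at most $C\epsilon$ by \eqref{conf}. This proves (i), and so \eqref{inverse} applies to all pairs in $\cC$.

For (ii), choose at most $C\epsilon^2/\nu^2$ knots in $\cT$ such that each level is within $\nu^2/\epsilon^2$ of a knot. Classify $\bg\in\cC$ by two pieces of information. The first is its support, including the intercept. The second is the value of $R_{\bg}$ on that support at each knot, rounded to a multiple of $1/n$. The logarithm of the number of classes is at most $Cs\ell\epsilon^2/\nu^2=Cn\epsilon^4/\nu^2$. For two curves in one class, \eqref{conf} bounds the maximum in \eqref{inverse} by $C(t\nu/\epsilon+t^2)$ at every level. Since $\sqrt s\,t=\epsilon$ and $\sqrt s\,t^2\le\epsilon^2\le\nu$, their distance is at most $C\nu$.
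\end{proof}

\begin{lemma}\label{lem:signal}
Suppose that $2K\|\beta_j^*\|_\infty\le a_0$. For almost every $\bx_{-j}$ and all $\tau\in\Delta$,
\[
G(\tau):=\EE\big[\xi\,\ind\{y>\wb^T\bb(\tau)\}\,\big|\,\bx_{-j}\big]=\beta_j^*(\tau)\,{\rm Var}(x_j|\bx_{-j})\,f_\tau(\bx_{-j}),
\]
where $\lf\le f_\tau(\bx_{-j})\le\bar f$.
\end{lemma}

\begin{proof}
We have $\wb^T\bb(\tau)=Q_{y|\bx}(\tau)-\xi\beta_j^*(\tau)$. Hence $\PP(y>\wb^T\bb(\tau)\,|\,\bx)=1-\tau+\xi\beta_j^*(\tau)\tilde f$, where $\tilde f\in[\lf,\bar f]$ is an average of the conditional density. Multiply by $\xi$ and use $\EE(\xi|\bx_{-j})=0$.
\end{proof}

\begin{lemma}\label{lem:null}
On $\mathcal E$, let $\bg$ be admissible with $g_j\equiv0$. Each of the events $\{T_1^*>Ct\}$, $\{T_2^*>C\delta^{3/2}\}$ and $\{T_3^*>C\delta^2\}$ has $\PP^*$-probability at most $q/(6p)$.
\end{lemma}

\begin{proof}
Under $\PP^*$, the $\xi_i^*$ are independent and centered, and each lies in an interval of length $2K$. By Hoeffding's inequality, outside an event of probability $4ne^{-4\ell}$,
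\begin{equation}\label{base}
\max_{\tau\in\cT^\circ}\big\{|S^*(\gh(\tau))|\vee|S^*(\bb(\tau))|\big\}\le4Kt .
\end{equation}
This settles $T_1^*$.

In $T_2^*$ we may replace $\tilde y$ by $y$. Each event there belongs to $\mathcal A_{10}$ and has probability at most $C\delta$, by \eqref{slope} and Lemma \ref{lem:geom}(i). By Lemma \ref{lem:vc}, it contains at most $Cn\delta$ sample points. At most $e^{Cs\ell}$ subsets of the sample occur. Hoeffding's inequality and a union bound give $T_2^*\le C\epsilon\sqrt\delta\le C\delta^{3/2}$ outside an event of probability $e^{-4\ell}$.

For $T_3^*$, give $\mathbb R^{\cT^\circ}$ the norm $\|\bv\|=n^{-1/2}|\bv|_2$, which is at most $|\bv|_\infty$. Then $T_3^*$ is the largest distance from a vector $(S^*(\bh(\tau)))_\tau$, $\bh\in\cC^+$, to the cube $\{|\bv|_\infty\le5Kt\}$. By \eqref{margin}, replacing $\tilde y_i$ by $y_i$ changes an indicator only if $|\wb_i^T(\bh-\bb)(\tau)|\ge c\delta$. By \eqref{few}, this changes each score by at most $C\epsilon^2$. We may therefore work with $S_0^*$.

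Let $\nu_k=2^{-k}\epsilon$ for $0\le k\le k_1$, where $\epsilon^2\le\nu_{k_1}<2\epsilon^2$. Lemma \ref{lem:geom} provides $C\nu_k$-nets of $\cC^+$, contained in $\cC^+$, of size at most $\exp(Cn\epsilon^4/\nu_k^2)$. For $k=0$ we take the net $\{\bb\}$. Let $\bh_k$ be the approximation of $\bh$ in the $k$th net, and put $\bh_{k_1+1}=\bh$. The $k$th increment of the score vector is $2H\bm\xi^*/n$, where
\[
H_{\tau i}=\ind\{y_i>\wb_i^T\bh_{k+1}(\tau)\}-\ind\{y_i>\wb_i^T\bh_k(\tau)\}.
\]
Set to zero the entries with $|\wb_i^T(\bh_{k+1}-\bh_k)(\tau)|>C\sqrt\ell\,\nu_k$. By \eqref{few}, this changes each coordinate of the increment by at most $C\epsilon^2$. Every remaining nonzero entry satisfies
\[
|y_i-\wb_i^T\bh_k(\tau)|\le C\sqrt\ell\,\nu_k .
\]
By Lemma \ref{lem:vc} and the density bound, each row then has at most $Cn\ell^{1/2}\nu_k$ nonzero entries. By the non-crossing constraint \eqref{noncross}, each column has at most $Cn\ell^{3/2}\nu_k$. The operator norm of $H$ is at most the geometric mean of these two numbers, which is $Cn\ell\nu_k$.

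For $k=k_1$, the row count alone bounds the increment by $C\sqrt\ell\,\epsilon^2$ in every coordinate. Now let $k<k_1$, and put $t_k=C(\sqrt\ell\,\nu_k)^{1/2}t$. By Hoeffding's inequality, the convex set $\Gamma_H=\{\mathbf u:|2H\mathbf u/n|_\infty\le t_k\}$ contains $\bm\xi^*$ with probability at least $1/2$. For such a set, the convex distance inequality of \citet{talagrand} bounds the Euclidean distance:
\[
\PP^*\big\{{\rm dist}(\bm\xi^*,\Gamma_H)>4K\sqrt u\big\}\le2e^{-u}.
\]
Take $u=C'n\epsilon^4/\nu_k^2\ge C's\ell$ with $C'$ large. A union bound over all $k$ and all pairs of net points leaves a failure probability of at most $e^{-4\ell}$. Outside this event, each increment is a vector of supremum norm at most $t_k$ plus a vector of $\|\cdot\|$-norm at most
\[
C\epsilon^2+C\ell\nu_k\sqrt{u/n}\le C\ell\epsilon^2 .
\]
Finally, $\sum_kt_k=o(t)$ and $k_1\le C\ell$. Together with \eqref{base}, this gives $T_3^*\le C\ell^2\epsilon^2=C\delta^2$. All failure probabilities are $o(q/p)$.
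\end{proof}

\subsection{Proof of Proposition \ref{prop:fast}}

\begin{proof}
We first bound the LASSO error, following \citet{bc} but without smoothness of the density. On $\{\bb\in\cC\}$, the vector $R_{\bb}(\tau)$ is a subgradient of the empirical check loss at $\bb(\tau)$, with supremum norm at most $12Kt$. So $\gh(\tau)-\bb(\tau)$ lies in the cone $\{|\bv|_1\le4\sqrt{s+1}\,|\bv|_2\}$.

Consider $\bv$ in this cone with $|\bv|_2=\nu\le1$. By Condition \ref{c3} and \eqref{pz}, the expected excess loss is at least $(\lf/2)\EE(|\bw^T\bv|\wedge a_0)^2\ge c\nu^2$. Symmetrization, contraction and the bounded differences inequality bound its empirical deviation by $C\nu\epsilon$, uniformly in $\bv$, with probability $1-n^{-2}$. The penalty changes by at most $C\nu\epsilon$. Taking $\nu$ to be a large multiple of $\epsilon$ and using convexity gives $\max_{\cT}|\gh(\tau)-\bb(\tau)|_2\le C\epsilon$ with probability $1-C/n$.

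The bounds \eqref{E3} hold for this pilot too. If $j$ is inactive, the argument for (a) gives $|\mu(\gh(\tau))|\le C/n$ on $\cT^\circ$, because $G\equiv0$. So $j$ is not selected. If $j$ is not selected, then $\|\beta_j^*\|_\infty\le2\delta$ and Lemma \ref{lem:signal} applies. The proofs of (a) and \eqref{holder} then go through unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
It suffices to treat the larger of the two terms.

\emph{The first term.} Compare $y\sim N(0,1)$, independent of $\bx$, with $y\,|\,\bx\sim N(\theta x_J,1)$, where $J$ is uniform on $\{1,\dots,p\}$ and $\theta^2=\log p/(2K^2n)$. The likelihood ratios for $J$ and $J'$ have cross moment $(\EE e^{\theta^2x_Jx_{J'}})^n$. This is at most $\sqrt p$ if $J=J'$, and at most $\exp\{\log^2p/(8n)\}=1+o(1)$ otherwise. So the total variation distance tends to zero. Under the global null, $\PP(\Mh\ne\emptyset)\le q$. Hence $\PP(J\in\Mh)\le q+o(1)$ for some $J$.

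\emph{The second term.} Since $\kappa\ge3/2$, this term is the larger only if $s\ge n^{1/3}$. Put
\[
\sigma=\frac1{\log n},\qquad k_0=\big\lceil\sqrt{n/s}\,\log^3n\big\rceil,\qquad\lambda=\frac1{2k_0},\qquad\bz=(x_1,\dots,x_{s-1})^T,
\]
and fix $J\ge s$. Let $\Psi(u,x)$ be smooth and $1$-periodic in $u$, and odd in $u$ on $[-a_0,a_0]$. Assume that $\Psi$ and $\psi=\partial_u\Psi$ are uniformly $o(1)$. Consider
\begin{equation}\label{hard}
y=\bz^T\bm\gamma+N+O .
\end{equation}
Here $N$ is independent of $\bx$ and is $N(0,\sigma^2)$ conditioned on $[-a_0,a_0]$. Given $(\bx,N)$, the variable $O$ has density $1+\psi(o+N,x_J)$ on $[0,1]$. The null model has $\Psi=0$.

The error $N+O$ has conditional density $f_0(u)\{1+\psi(u,x_J)\}$, where $f_0\le1$ and $f_0=1$ on $[a_0,1-a_0]$. By symmetry, $\EE N=0$ and $\EE\Psi(N,x)=0$. The conditional distribution function of the error is therefore
\begin{equation}\label{cdf}
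u+\Psi(u,x_J)\qquad\text{for }a_0\le u\le1-a_0 .
\end{equation}
In particular, Condition \ref{c3} holds. Let $A_k=\EE|\int_0^1\psi(u,x_J)e^{-2\pi iku}du|^2$. We choose $\Psi$ so that \eqref{hard} belongs to $\mathcal P_d$, $\|\beta_J^*\|_r\ge c\lambda^{\kappa(d,r)}$, and
\begin{equation}\label{spec}
n\sum_{k\in\mathbb Z}A_k=o(s),\qquad n\sum_{|k|<k_0}A_k=o(1).
\end{equation}

\emph{Case 1: $r\le2$ or $d\ge2$.} Let $\theta=c\lambda^{d\vee2}$ with $c$ small, and set
\[
\Phi_x(u)=u+x\theta\sin(2\pi u/\lambda),\qquad\Psi(u,x)=\Phi_x^{-1}(u)-u .
\]
Then $\Psi$ is odd and $\lambda$-periodic, and $|\psi|\le C\theta/\lambda\le C\lambda$. So $A_k=0$ for $|k|<k_0$, and $n\sum A_k\le Cn\lambda^2=o(s)$. By \eqref{cdf},
\[
Q_{y|\bx}(\tau)=\tau+\bz^T\bm\gamma+x_J\,\theta\sin(2\pi\tau/\lambda),\qquad\tau\in\Delta .
\]
The H\"older constant of $\beta_J^*$ is at most $C\theta\lambda^{-d}\le c_0$, and $\|\beta_J^*\|_r\ge c\theta$.

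\emph{Case 2: $r>2$, $d<2$ and $x_J=\pm1$.} Put
\[
d_*=d\vee\tfrac32,\qquad\theta=c\lambda^{d_*},\qquad W=(\lambda^{4-2d_*}\log^3n)\wedge\tfrac14(\Delta_u-\Delta_l).
\]
Then $W/\lambda\ge c\log^3n$. Let $\chi(u)=\exp\{-1/(1-u^2)\}\ind\{|u|<1\}$, whose Fourier transform at $v$ is bounded by $Ce^{-c\sqrt{|v|}}$. With $\tau_0$ the midpoint of $\Delta$, define
\[
\zeta(u)=\theta\,\chi\Big(\frac{u-\tau_0}{W}\Big)\cos(2\pi u/\lambda)\quad(0\le u\le1),\qquad\Psi(u,x)=x\zeta(u),
\]
and extend $\zeta$ periodically. It vanishes on $[-a_0,a_0]$, and $|\zeta^{(m)}|\le C\theta\lambda^{-m}$ for $m\le2$. Hence
\[
n\sum_kA_k\le CnW\theta^2/\lambda^2\le Cn\lambda^2\log^3n=o(s).
\]
A frequency $|k|<k_0$ is at distance at least $k_0$ from $\pm1/\lambda$. So $A_k\le Ck_0^2\exp(-c\log^{3/2}n)$ for such $k$, and \eqref{spec} follows.

Let $Q_\pm$ be the inverse of $u\mapsto u\pm\zeta(u)$. As $x_J$ is binary, \eqref{cdf} gives model \eqref{model} with
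\[
\beta_J^*=\tfrac12(Q_+-Q_-)=-\tfrac12\{\zeta(Q_+)+\zeta(Q_-)\}.
\]
We have $|Q_\pm'|\le2$ and $|Q_\pm''|\le C/\lambda$. So the $m$th derivative of $\beta_J^*$ is bounded by $C\theta\lambda^{-m}$ for $m\le2$, and its H\"older constant is at most $C\theta\lambda^{-d}\le c_0$. Moreover $|\beta_J^*+\zeta|\le C\theta^2/\lambda=o(\theta)$, and $|\zeta|\ge c\theta$ on a set of length $cW$. Thus $\|\beta_J^*\|_r\ge c\theta W^{1/r}\ge c\lambda^{d_*+(4-2d_*)/r}$, and this exponent equals $\kappa(d,r)$.

\emph{Conclusion.} Draw $\bm\gamma\sim N(\mathbf 0,\sigma^2I/n)$. In the null model all $J\ge s$ are inactive, and the false discovery proportion is at least $p^{-1}\sum_{J\ge s}\ind\{J\in\Mh\}$. So under the null mixture, some $J\ge s$ is selected with probability at most $qp/(p-s)=q+o(1)$. By Lemma \ref{lem:hide}, the same holds under the alternative mixture for this $J$. It therefore holds for some value of $\bm\gamma$.
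\end{proof}

\begin{lemma}\label{lem:hide}
Assume $n^{1/3}\le s=o(n)$ and \eqref{spec}, and let $\bm\gamma\sim N(\mathbf 0,\sigma^2I/n)$. The total variation distance between the null and alternative mixtures of $n$ observations from \eqref{hard} tends to zero, uniformly in $J$.
\end{lemma}

\begin{proof}
Removing the truncation of $N$ changes each law by at most $2n\exp(-a_0^2\log^2n/2)=o(1)$. We may also reveal $y_i'=\bz_i^T\bm\gamma+N_i$. The covariates and the $y_i'$ have the same joint law under both hypotheses. Given them, $\bm\gamma$ is Gaussian with covariance $\sigma^2(Z^TZ+nI)^{-1}$, where $Z$ has rows $\bz_i^T$.

These rows are independent, isotropic and sub-Gaussian, and $s=o(n)$. So $B=\{Z^TZ\preceq2nI\}$ has probability tending to one \citep[Theorem 4.6.1]{vershynin}. On $B$, the conditional law of $\bm\gamma$ is that of an independent sum $\bm\gamma_0+\bm\gamma_1$, where
\[
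\bm\gamma_1\sim N\big(\mathbf 0,\sigma^2I/(3n)\big).
\]
The law of $\bm\gamma_1$ does not depend on the data. The likelihood ratio on $B$ is
\[
\Lambda=\EE_{\bm\gamma_0}\EE_{\bm\gamma_1}\prod_{i=1}^n\big\{1+\psi(O_i+y_i'-\bz_i^T\bm\gamma_0-\bz_i^T\bm\gamma_1,\ x_{iJ})\big\}.
\]
To bound $\Lambda^2$, apply Jensen's inequality in $\bm\gamma_0$ and introduce an independent copy $\bm\gamma_1'$. Put $\mathbf D=2\pi(\bm\gamma_1-\bm\gamma_1')$. Under the null, the pairs $(O_i,x_{iJ})$ are independent of each other and of all other variables in this expression, and $O_i$ is uniform. By Parseval's identity, integrating them out turns the $i$th pair of factors into $1+\sum_kA_k\cos(k\bz_i^T\mathbf D)$. This expression is nonnegative and does not involve $y_i'$ or $\bm\gamma_0$. We can thus drop $\ind_B$ and integrate over the $\bz_i$. With $\varphi$ the characteristic function of $\bz$,
\begin{equation}\label{second}
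\EE_0[\Lambda^2\ind_B]\le\EE\exp\Big\{n\sum_kA_k|\varphi(k\mathbf D)|\Big\}\le e^{o(1)}\sup_{|k|\ge k_0}\EE\exp\{A|\varphi(k\mathbf D)|\},
\end{equation}
where $A=n\sum_kA_k=o(s)$. The last step uses \eqref{spec} and convexity.

For $|k|\ge k_0$, we have $k\mathbf D\sim N(\mathbf 0,v^2I)$ with $v^2\ge\log^4n/s$. Let $M=\lceil s/\log^2n\rceil$, so that $Mv^2\ge1$. Let $\mathbf Y$ be a sum of $M$ independent copies of $\bz-\bz'$, where $\bz'$ is an independent copy of $\bz$. Its characteristic function is $|\varphi|^{2M}$. Each coordinate has $\EE Y_m^2=2M$ and $\EE Y_m^4\le CM^2$, so $\PP(Y_m^2\ge M)\ge c$. Consequently
\[
\EE|\varphi(k\mathbf D)|^{2M}=\prod_{m=1}^{s-1}\EE e^{-v^2Y_m^2/2}\le e^{-cs},\qquad
\PP(|\varphi(k\mathbf D)|>n^{-2})\le n^{4M}e^{-cs}\le e^{-cs/2}.
\]
The supremum in \eqref{second} is thus at most $e^{A/n^2}+e^{A-cs/2}=1+o(1)$. Since $\EE_0[\Lambda\ind_B]=\PP(B)\to1$, we conclude that $\EE_0[(\Lambda-1)^2\ind_B]\to0$.
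\end{proof}

\subsection{Proof of Proposition \ref{prop:single}}

\begin{proof}
Let $\cS$ be a uniformly random $s$-subset of $\{2,\dots,p\}$. Put $Z_{\cS}=n^{-1/2}\sum_{k\in\cS}x_k$ and $\nu=\sqrt{s/n}$. The variable $Z_{\cS}/\nu$ has unit variance and bounded fourth moment, so $\PP(1/2\le|Z_{\cS}|/\nu\le C)\ge c$. Hence there is a function $\psi$, with bounded support and bounded Lipschitz constant uniformly in $n$, such that $\psi=1$ on $[-1/8,1/8]$ and $\EE\psi(Z_{\cS}/\nu)=0$. To construct it, subtract from a bump at zero a multiple of a bump on the annulus.

Let $\theta=c\nu$ with $c$ small, and define
\[
H(y,x_1)=y-\theta x_1\psi(y/\nu),\qquad F_1(y|\bx)=\tau+H(y,x_1)\quad(-\tau\le y\le1-\tau).
\]
This law has density in $[3/4,5/4]$ and $\tau$-quantile $\theta x_1$. It is the law in the statement.

Let $\chi$ be a fixed smooth function that equals one on $[-a_0,a_0]$ and vanishes outside $[-2a_0,2a_0]$. For a small constant $c'\le a_0$, set
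\[
F_{\cS}(y|\bx)=F_1(y|\bx)-H(Z_{\cS},x_1)\chi(y)\quad\text{if }|Z_{\cS}|\le c' .
\]
Otherwise let $y-Z_{\cS}$ be uniform on $[-\tau,1-\tau]$. The $\tau$-quantile is $Z_{\cS}$ in both cases, and the law belongs to $\mathcal P$ with active set $\cS$. The event $\{|Z_{\cS}|>c'\}$ has probability at most $2e^{-cn/s}=o(n^{-2})$. We may therefore use $F_1$ on that event, at a total variation cost of $o(1)$.

The likelihood ratio of one observation relative to $F_1$ is then $1-m_{\cS}\chi'(y)$, where $m_{\cS}=H(Z_{\cS},x_1)\ind\{|Z_{\cS}|\le c'\}$. Given $x_1$, the variable $H(Z_{\cS},x_1)$ has mean zero. Its conditional mean given $x_1$ and the covariates in $\cS\cap\cS'$ is a $(5/4)$-Lipschitz function of $Z_{\cS\cap\cS'}$. Thus $\EE[m_{\cS}m_{\cS'}]\le2|\cS\cap\cS'|/n+o(1/n)$. For independent $\cS$ and $\cS'$, the mixture likelihood ratio satisfies
\[
\EE_1\Lambda^2\le e^{o(1)}\,\EE e^{C|\cS\cap\cS'|}\le e^{o(1)}\Big(1+\frac{e^Cs}{p-1}\Big)^s\to1 .
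\]
So the mixture is within $o(1)$ of $F_1$ in total variation.

It remains to show that $\cS$ cannot be found. The same calculation gives $\EE_1\Lambda_k^2\le C$ for the mixture conditioned on $k\in\cS$. Let $\phi_k=\ind\{k\in\Mh\}/(|\Mh|\vee1)$, so that $\sum_k\phi_k^2\le1$. Under the mixture, the Cauchy--Schwarz inequality gives
\[
\EE\,\frac{|\Mh\cap\cS|}{|\Mh|\vee1}=\frac{s}{p-1}\sum_{k\ge2}\EE_1[\Lambda_k\phi_k]\le\frac{Cs}{\sqrt p}\to0 .
\]
FDR control then forces $\PP(\Mh\ne\emptyset)\le q+o(1)$ under the mixture, and hence under $F_1$.
\end{proof}

\end{document}
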